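\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\g{\mathbf{g}} \def\h{\mathbf{h}}
\def\va{\mathbf{a}} \def\vb{\mathbf{b}} \def\vc{\mathbf{c}} \def\vo{\mathbf{o}}
\def\vq{\mathbf{q}} \def\vr{\mathbf{r}} \def\vv{\mathbf{v}} \def\W{\mathbf{W}}
\def\vt{\bm{\theta}} \def\one{\mathbf{1}} \def\ze{\mathbf{0}}
\def\K{\mathcal{K}} \def\X{\mathcal{X}} \def\C{\mathcal{C}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\Reg{\mathcal{R}} \def\OL{\mathcal{O}_{L}}
\def\OPT{\mathrm{OPT}} \def\ALG{\mathrm{ALG}} \def\poly{\mathrm{poly}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

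\title{Nearly Minimax Optimal Projection-free\\ Online Continuous Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax $(1-1/e)$-regret of online learning with monotone continuous DR-submodular rewards over convex sets in $\R^n$ that contain the origin. The best known bounds after $T$ iterations are $O(\sqrt T)$ with projections and $O(T^{2/3})$ with one linear optimization step per iteration. We show that the regret need not grow with $T$: for rewards in $[0,1]$, the minimax value is $\widetilde\Theta(\min\{n,T\})$. Our upper bound of $O(n\log^2 n)$ is attained by a polynomial-time projection-free algorithm that queries one gradient per iteration and takes only $\poly(n)\log T$ linear optimization steps in total. When limited to one such step per iteration, it has regret $O(n^2\log^3 n)$. Gradients may be exact or nonnegative stochastic estimates, and neither smoothness nor strong concavity is assumed. The key observation is that a term discarded by the usual linearization cancels the second-order error of a log-barrier method. We also obtain a nearly optimal horizon-independent bound in the decentralized setting, with communication logarithmic in $T$, and a horizon-independent bound under bandit feedback.
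\end{abstract}

\section{Introduction}
Online continuous submodular maximization (OCSM), introduced by \citet{chen2018online}, models repeated decisions under diminishing returns. In iteration $t=1,\dots,T$, a decision maker commits to a point $\x_t$ of a convex set $\K\subset\R^n_+$. It then earns $f_t(\x_t)$, where $f_t$ is a monotone continuous DR-submodular function chosen by an adversary. Even for a single known function, no constant approximation ratio above $1-1/e$ is attainable in polynomial time unless $\mathrm{RP}=\mathrm{NP}$ \citep{bian2017}. Performance is therefore measured by the $\alpha$-regret
\[
\Reg_{T,\alpha}=\alpha\max_{\x\in\K}\sum_{t=1}^Tf_t(\x)-\sum_{t=1}^Tf_t(\x_t)
\]
with $\alpha=1-1/e$.

Known algorithms trade this regret against the cost of accessing $\K$. One projection per iteration gives $O(\sqrt T)$ regret \citep{zhang2022boost}. Projection-free algorithms use linear optimization over $\K$ instead. With $O(T)$ gradients and linear optimization steps, their regret has been lowered from $O(T^{4/5})$ \citep{zhang2019} to $O(T^{3/4})$ \citep{liao2023}, and then to $O(T^{2/3})$ for smooth rewards \citep{pedramfar2024}. \citet{liao2023}, whose work is our starting point, asked how far such bounds can be improved and called for lower bounds. Since the existing analyses reduce OCSM to online linear optimization, one might expect $\sqrt T$ to be the limit.

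In this paper, we show that the regret is bounded independently of $T$, and we identify the bound up to logarithmic factors. For rewards in $[0,M]$, our projection-free algorithm, the lazy boosted barrier leader (LBBL), satisfies
\[
\E[\Reg_{T,1-1/e}]=O(Mn\log^2n)\qquad\text{for every }T,
\]
whereas every algorithm suffers $\Omega(M\min\{n,T\})$ on some instance. LBBL queries one gradient per iteration and takes $O(n^4\log^2n\log T)$ linear optimization steps in total. Hence, once $T$ exceeds a fixed polynomial in $n$, a budget of $T$ linear optimization steps is nearly as good as unlimited computation. If at most one such step is allowed in each iteration, the regret is $O(Mn^2\log^3n)$.

The improvement comes from the structure of the rewards. The standard linearization rests on the inequality $\ip{\nabla f(\y)}{\vo}\ge f(\vo)-f(\y)$ for a comparator $\vo$. This inequality discards the \emph{overlap} $\sum_i\partial_if(\y)\min\{o_i,y_i\}$. The overlap can vanish, so it does not directly improve the approximation ratio. We show, however, that the discarded amount controls $\sum_i(\partial_if(\y))^2y_io_i$, which is the second-order error of a corrected log-barrier method. A step size that does not depend on $T$ then becomes admissible. Furthermore, a small overlap forces some ratio $o_i/y_i$ to be large, and a barrier bonus turns this into a gain. Together, the two effects raise the ratio to $1-1/e+\Omega(1/n)$ on every decision set. This margin pays for updating the decision rarely and inexactly.

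The same approach handles two harder settings. In decentralized OCSM over a network of diameter $\Delta$, every node attains $O(M\Delta n\log^2n)$ regret, which is optimal up to logarithmic factors, with communication logarithmic in $T$. Under bandit feedback, where the previous bound for general continuous rewards grows as $T^{3/4}$ \citep{zwan2023}, we again obtain regret independent of $T$. These results allow feedback that is exact, or noisy but nonnegative. Some such restriction is necessary: if noise can make the feedback negative, the optimal dependence on the horizon is $\sqrt T$ up to a logarithmic factor, and our method attains it.

\section{Related works}
This section reviews earlier bounds and identifies the existing ideas that we use.

\subsection{OCSM}
\citet{chen2018online} and \citet{chen2018projection} obtained $O(\sqrt T)$ bounds on the $(1-1/e)$-regret with Meta-Frank-Wolfe methods, whose cost per iteration is polynomial in $T$. Mono-FW \citep{zhang2019} has constant cost per iteration and $O(T^{4/5})$ regret. The OBGA algorithm of \citet{zhang2022boost} runs projected ascent along the boosted gradient
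\begin{equation}\label{eq:boost}
\nabla F_t(\x)=\int_0^1e^{z-1}\nabla f_t(z\x)\,dz,
\end{equation}
which satisfies $\ip{\nabla F_t(\x)}{\vo-\x}\ge(1-1/e)f_t(\vo)-f_t(\x)$. This is a continuous counterpart of the non-oblivious potential of \citet{filmus2014}. POBGA \citep{liao2023} makes OBGA projection-free through blocking and the infeasible projections of \citet{garber2022}. The $O(T^{2/3})$ bound of \citet{pedramfar2024} comes from a refined Meta-Frank-Wolfe method. Regret logarithmic in $T$ is known under the additional assumption of strong DR-submodularity \citep{sadeghi2021}.

With bandit feedback, \citet{zhang2019} proved an $O(T^{8/9})$ bound. \citet{zwan2023} lowered the exponent to $3/4$ in general and to $2/3$ for multilinear rewards. For set functions, \citet{harvey2020} used first-order regret bounds under full information, and \citet{nikolaou2026} recently obtained $O(\sqrt T)$ bandit regret under a cardinality constraint.

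\subsection{Decentralized OCSM}
In decentralized OCSM (DOCSM), each node $j$ of a connected graph on $N$ nodes plays $\x_t^j$ and receives feedback only about its own function $f_{t,j}$. Its regret $\Reg^j_{T,\alpha}$ is the $\alpha$-regret of $\x^j_1,\dots,\x^j_T$ for the averages $\frac1N\sum_lf_{t,l}$. After the initial study of \citet{zhu2021}, \citet{zhang2022comm} proposed the projection-based DOBGA, with $O(\sqrt T)$ regret and $O(T)$ communication rounds. The projection-free DPOBGA \citep{liao2023} has $O(T^{3/4})$ regret with $O(\sqrt T)$ rounds. \citet{lu2025} gave further trade-offs between these quantities. The reductions of \citet{ywan2026} yield $O(T^{2/3})$ regret for smooth rewards, and \citet{lu2026} reach the exponent $1/2$ with a separation oracle.

\subsection{Discussions}
Table~\ref{tab} compares these results with ours. The bounds of OBGA and POBGA are dimension-free under a Euclidean normalization, so they remain preferable when $n$ is large relative to $T$. For exact regret in unbounded dimension, $T^{3/4}$ is now known to be optimal with a constant number of linear optimization steps per iteration \citep{aggarwal2026,sinha2026,weibel2026}. Our results concern approximate regret in a given dimension and are consistent with those lower bounds.

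Several of our tools are known. Our estimator modifies \eqref{eq:boost}. The log-barrier with a second-order correction was used by \citet{wei2018}. Negative regret terms proportional to $o_i/x_i$ appear in \citet{agarwal2017}, and \citet{foster2020} create related terms by biasing the losses. Ratios slightly above $1-1/e$ are classical for cardinality constraints \citep{nemhauser1978} and for packing polytopes of positive density \citep{feldman2011}; the latter analysis also benefits from the overlap with the current point. \citet{nikolaou2026} spend the cardinality margin on exploration, and our bandit algorithm spends its margin in the same way. The new ingredients are Lemmas~\ref{lem:overlap} and~\ref{lem:curv}. They show that every monotone DR-submodular reward, on every decision set, provides both a margin and the curvature that the log-barrier needs.

\begin{table}[t]
\centering\small
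\caption{$(1-1/e)$-regret with $O(1)$ gradients per iteration. Earlier results are shown as functions of $T$ only. Ours are for $M=1$ and the feedback of Assumption~\ref{as:grad}. LO stands for linear optimization steps.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Setting&Algorithm&Regret&Access to $\K$&Communication\\
\midrule
OCSM&OBGA&$O(\sqrt T)$&$T$ projections&--\\
&Mono-FW&$O(T^{4/5})$&$O(T)$ LO&--\\
&POBGA&$O(T^{3/4})$&$O(T)$ LO&--\\
&\citet{pedramfar2024}&$O(T^{2/3})$&$O(T)$ LO&--\\
&Theorem~\ref{thm:main}(i)&$\widetilde O(n)$&$\widetilde O(n^4\log T)$ LO&--\\
&Theorem~\ref{thm:main}(ii)&$\widetilde O(n^2)$&same, $\le1$ per iteration&--\\
&Theorem~\ref{thm:lower}&$\Omega(\min\{n,T\})$&unrestricted&--\\
\midrule
DOCSM&DOBGA&$O(\sqrt T)$&$T$ projections&$O(T)$\\
&DPOBGA&$O(T^{3/4})$&$O(T)$ LO&$O(\sqrt T)$\\
&\citet{ywan2026}&$O(T^{2/3})$&$O(T)$ LO&$O(T)$\\
&Theorem~\ref{thm:dec}&$\widetilde O(\Delta n)$&$\widetilde O(Nn^4\log T)$ LO&$\widetilde O(Nn^3\log T)$\\
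\bottomrule
\end{tabular}
\end{table}

\section{Main results}
We begin with the assumptions and the subroutine through which $\K$ is accessed. We then treat OCSM, DOCSM, and weaker forms of feedback.

\subsection{Preliminaries}
Inequalities, quotients and logarithms of vectors are coordinatewise, as are the product $\odot$, the minimum $\wedge$ and the maximum $\vee$. We write $\|\cdot\|$ for the Euclidean norm and $(s)_+=\max\{s,0\}$. The notation $\widetilde O$ hides factors polylogarithmic in $n$ (and in $R/r$ in Theorem~\ref{thm:bandit}), but never factors that depend on $T$. We take $n,T\ge2$ and count arithmetic operations over the reals. Rewards are defined on a box $\X=\prod_{i=1}^n[0,\bar x_i]$.

\begin{definition}
A continuously differentiable function $f:\X\to\R_+$ is monotone if $\nabla f\ge\ze$. It is continuous DR-submodular if $\nabla f(\x)\ge\nabla f(\y)$ whenever $\x\le\y$.
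\end{definition}
For a function with both properties, integration along a segment gives
\begin{equation}\label{eq:dr}
\ip{\nabla f(\y)}{\y-\x}\le f(\y)-f(\x)\le\ip{\nabla f(\x)}{\y-\x}\qquad\text{for }\x\le\y.
\end{equation}
Moreover, $z\mapsto f(z\x)$ is concave and nonnegative on $[0,1]$, so $f(z\x)\ge zf(\x)$.

\begin{assumption}\label{as:set}
The set $\K\subseteq\X$ is compact and convex, and contains $\ze$. A linear optimization step returns a point of $\argmax_{\x\in\K}\ip{\vq}{\x}$ for a given $\vq\in\R^n$.
\end{assumption}
\begin{assumption}\label{as:fun}
The rewards are fixed before the game. Each is monotone and continuous DR-submodular, and is at most a known number $M$ on $\K$.
\end{assumption}
\begin{assumption}\label{as:grad}
After playing in iteration $t$, the decision maker may query one point $\y\in\K$. The answer $\tilde\nabla f_t(\y)$ is either
(a) the exact gradient $\nabla f_t(\y)$, or
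(b) a random vector with conditional mean $\nabla f_t(\y)$ such that $\tilde\nabla f_t(\y)\ge\ze$ and $\langle\tilde\nabla f_t(\y),\x\rangle\le M$ for all $\x\in\K$.
\end{assumption}
\noindent\textbf{Remark.} Case (a) needs no bound on the gradients or on the smoothness. In the normalization of \citet{liao2023}, $f_t(\ze)=0$, the radius of $\K$ is $R$, and gradient estimates have norm at most $G$. There one can take $M=GR$, and the only extra requirement in (b) is nonnegativity. It holds, for example, when the estimate is the gradient of a sampled monotone function. In DOCSM, the assumptions apply to each $f_{t,j}$.

\medskip
The following constants are used throughout, and we have not optimized them:
\begin{equation}\label{eq:const}
\epsilon=\frac{2^{-12}}{n},\quad\delta=\frac{\epsilon}{32},\quad\mu=64\epsilon^2,\quad\Lambda=\log\frac n\delta,\quad\alpha_0=1-\frac1e,\quad\alpha_n=\alpha_0+\frac\epsilon8.
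\end{equation}
With $n$ linear optimization steps, we find for each $i$ a point of $\K$ attaining $u_i=\max_{\x\in\K}x_i$. We may assume $u_i>0$, since a coordinate that vanishes on $\K$ can be deleted. Let $\vc$ be the average of these $n$ points, and define
\[
\K_\delta=(1-\delta)\K+\delta\vc\subseteq\K,\qquad\Psi(\x)=\sum_{i=1}^n\log\frac{x_i}{u_i},\qquad d(\x,\y)=\|\log\x-\log\y\|.
\]
Every $\x\in\K_\delta$ satisfies $\delta u_i/n\le x_i\le u_i$, and hence $-n\Lambda\le\Psi(\x)\le0$.

\begin{lem}\label{lem:oracle}
Let $\vt\in\R^n$, $\lambda>0$ and $\rho\in(0,1]$, and let $\y$ be the maximizer of $\ip{\vt}{\x}+\lambda\Psi(\x)$ over $\K_\delta$. There is a procedure $\OL(\vt,\lambda,\rho)$ that returns $\x\in\K_\delta$ with $d(\x,\y)\le\rho$, using at most $k_\rho=O(n\log(n/\rho))$ linear optimization steps and $\poly(n/\rho)$ arithmetic operations. Alternatively, $O(n^5/\rho^2)$ iterations of the Frank-Wolfe algorithm suffice.
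\end{lem}
\noindent\textbf{Remark.} The lemma follows from standard convex optimization methods; see Appendix~\ref{app:oracle}. What matters for us is that the cost depends on neither $\vt$ nor $\lambda$.

\subsection{A nearly optimal projection-free algorithm for OCSM}
We first modify the weight in \eqref{eq:boost}. Let $\omega$ be the measure on $[\delta,1]$ that has density $e^{z-1}$ and an additional atom of mass $\epsilon$ at $z=1$. Put $Z=\int z^{-1}\omega(dz)$, so that $1/2\le Z=O(\log n)$. Given a decision $\x_t\in\K_\delta$, we draw $z_t$ from the probability measure $\omega(dz)/(zZ)$, query the point $z_t\x_t\in\K$, and set
\begin{equation}\label{eq:est}
\va_t=Zz_t\,\x_t\odot\tilde\nabla f_t(z_t\x_t),\qquad
\vb_t=\va_t-\frac{\va_t\odot\va_t}{4ZM}+\mu\ip{\va_t}{\one}\one.
\end{equation}
The linear reward passed to the learner is $\ip{\vb_t/\x_t}{\cdot}$. The three terms of $\vb_t$ correspond to the boosted gradient, a second-order correction, and a bonus along $\nabla\Psi(\x_t)=\one/\x_t$. With $w_t=\|\vb_t\|$, we maintain
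\begin{equation}\label{eq:state}
\vt_t=\sum_{l=1}^t\frac{\vb_l}{\x_l},\qquad A_t=\sum_{l=1}^tw_l,\qquad\lambda_t=\lambda_0+\frac{\rho A_t}{n\Lambda}.
\end{equation}
The decision is an approximate maximizer of $\ip{\vt_s}{\x}+\lambda_s\Psi(\x)$ for an earlier time $s$. It is recomputed only after $A_t$ has grown appreciably. A recomputation may take $k\ge0$ iterations, during which the old decision stays in use. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[t]
\caption{LBBL}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} latency $k$, tolerance $\rho$, initial weight $\lambda_0$
\STATE Compute $\vc$, and set $s=0$ and $\x=\OL(\ze,\lambda_0,\rho)$
\FOR{$t=1,2,\dots$}
\STATE Play $\x_t=\x$ and compute $\vb_t$ by \eqref{eq:est}
\STATE Update $\vt_t,A_t,\lambda_t$ by \eqref{eq:state}
\IF{$t\ge s+k$ and $A_t>A_s+\rho\lambda_s$}
\STATE Set $s=t$ and start $\OL(\vt_s,\lambda_s,\rho)$; its output replaces $\x$ at the end of iteration $s+k$
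\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k=0$, each call to $\OL$ finishes in the iteration in which it starts. For $k=k_\rho$, its linear optimization steps are executed one per iteration. In that case we also spread line 2 over a warm-up of $n+k_\rho$ iterations, during which $\ze$ is played.

\begin{thm}\label{thm:main}
Let $\rho=\delta/14$, $\tau=2k+1$ and $\lambda_0=64\tau ZM$. Under Assumptions~\ref{as:set}--\ref{as:grad}, Algorithm~\ref{alg:main} satisfies the following for every $T$.
\begin{enumerate}
\item[(i)] If $k=0$, then $\E[\Reg_{T,\alpha_n}]\le64Z\Lambda Mn=O(Mn\log^2n)$.
\item[(ii)] If $k=k_\rho$, then each iteration uses at most one linear optimization step, and $\E[\Reg_{T,\alpha_n}]=O(Mn^2\log^3n)$.
\end{enumerate}
In both cases, each iteration uses at most one gradient and $\poly(n)$ arithmetic operations, and the total number of linear optimization steps is $O(n^4\log^2n\log T)$.
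\end{thm}
\noindent\textbf{Remark.} Since $\alpha_n=1-1/e+2^{-15}/n$, these are also bounds on the $(1-1/e)$-regret. The margin tends to zero as $n$ grows, so it does not conflict with offline hardness. The algorithm does not need to know $T$. With the Frank-Wolfe implementation of $\OL$ and $k=O(n^7)$, the same proof gives $\widetilde O(Mn^8)$ regret using one gradient, one linear optimization step and only $O(n)$ arithmetic operations per iteration.

\medskip
A simple construction shows that part (i) is tight up to the factor $\log^2n$.
\begin{thm}\label{thm:lower}
For every $n$ there is a set $\K$ such that, for every $T$ and every algorithm, some linear rewards satisfying Assumptions~\ref{as:set}--\ref{as:grad} force $\E[\Reg_{T,1-1/e}]\ge\frac M8\min\{T,\lfloor n/2\rfloor\}$. This holds even if the algorithm knows $\K$, sees all of $f_t$ after playing, and has unlimited computation.
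\end{thm}
\noindent\textbf{Remark.} The regret never exceeds $MT$. Thus Theorems~\ref{thm:main} and~\ref{thm:lower} show that the minimax $(1-1/e)$-regret is $\widetilde\Theta(M\min\{n,T\})$.

\subsection{A nearly optimal projection-free algorithm for DOCSM}
Let the network have diameter $\Delta\ge1$. In each iteration, a node may send $O(n)$ real numbers to each neighbor, so information travels one edge per iteration. Because LBBL updates rarely, the nodes can afford exact aggregation in place of gossip. We fix a rooted spanning tree of depth at most $\Delta$, and all nodes play the same point $\x_t$.

Node $j$ computes $\vb_t^j$ from its own function by \eqref{eq:est}. It stores $\vt^j_t=\sum_{l\le t}\vb^j_l/\x_l$ and $A^j_t=\sum_{l\le t}\|\vb^j_l\|$. The global quantities $\vt_t$ and $A_t$ are the averages of these over the nodes, and $\lambda_t$ is defined from $A_t$ as in \eqref{eq:state}. Updates follow Algorithm~\ref{alg:dec}.

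\begin{algorithm}[t]
\caption{Update protocol of decentralized LBBL (play continues throughout)}\label{alg:dec}
\begin{algorithmic}[1]
\STATE During a warm-up, the root computes and broadcasts $\OL(\ze,\lambda_0,\rho)$; set $s=0$
\LOOP
\STATE A node $j$ that finds $A^j_t>A^j_s+\rho\lambda_s$ raises an alarm labeled $s$. Alarms are forwarded toward the root, and each node sends at most one alarm per label
\STATE When the first alarm labeled $s$ reaches the root, in iteration $t'$, the root broadcasts the next snapshot time $s'=t'+\Delta$
\STATE The pairs $(\vt^j_{s'},A^j_{s'})$ are summed up the tree
\STATE The root runs $\OL(\vt_{s'},\lambda_{s'},\rho)$ with latency $k$, and broadcasts the output and $\lambda_{s'}$
\STATE At the end of iteration $s'+2\Delta+k$, all nodes adopt the output and set $s=s'$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:dec}
Let $k\in\{0,k_\rho\}$, $\rho=\delta/14$, $\tau=6\Delta+2k+1$ and $\lambda_0=64\tau ZM$. Under Assumptions~\ref{as:set}--\ref{as:grad}, Algorithm~\ref{alg:dec} ensures
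\[
\E[\Reg^j_{T,\alpha_n}]=O\big(M(\Delta+k)n\log^2n\big)
\]
for every node $j$ and every $T$. The number of calls to $\OL$ and the number of messages on each edge are $O(Nn^3\log n\log T)$. Conversely, on a path of diameter $\Delta$, every algorithm has $\E[\Reg^j_{T,1-1/e}]=\Omega(M\min\{T,\Delta n\})$ for some instance and some node $j$.
\end{thm}
\noindent\textbf{Remark.} Earlier bounds are stated through a symmetric doubly stochastic gossip matrix whose second largest eigenvalue modulus is $\beta<1$. The entries of its $l$-th power are at least $1/N-\beta^l$, so $\Delta\le1+(\log N)/(1-\beta)$. Thus Theorem~\ref{thm:dec} also gives a bound in terms of $\beta$.

\subsection{Bandit feedback and signed noise}
Under bandit feedback, the decision maker sees only a number $Y_t\in[-M,M]$ whose conditional mean is the reward of the point played. In this subsection we assume $\|\x\|\le R$ on $\K$. For bandit feedback, we also assume that $\K$ contains a known ball with center $\vc_0$ and radius $r$. The algorithms are variants of Algorithm~\ref{alg:main} with different estimators, and are described in Appendix~\ref{app:bandit}.

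\begin{thm}\label{thm:bandit}
Under Assumptions~\ref{as:set} and~\ref{as:fun}, there are polynomial-time algorithms that use at most one linear optimization step per iteration and have the following guarantees.
\begin{enumerate}
\item[(i)] For bandit feedback with $Y_t\ge0$, which includes exact values, $\E[\Reg_{T,\alpha_n}]=\widetilde O(Mn^8R^2/r^2)$ for every $T$.
\item[(ii)] For bandit feedback of arbitrary sign, $\E[\Reg_{T,\alpha_n}]=\widetilde O(Mn^4(R/r)\sqrt T\log T)$. Given instead one unbiased stochastic gradient per iteration, of arbitrary sign and norm at most $G$, $\E[\Reg_{T,\alpha_n}]=\widetilde O(GRn\sqrt T\log T)$.
\end{enumerate}
In both models of (ii), every algorithm has worst-case $(1-1/e)$-regret $\Omega(\sqrt T)$, already for $n=2$ and constant $M,G,R,r$.
\end{thm}

\section{Analysis}
This section proves Theorem~\ref{thm:main}. The remaining proofs are in the appendix.

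\subsection{A linearization that keeps the overlap}
Fix a monotone continuous DR-submodular function $f:\X\to\R_+$, a point $\x\in\K_\delta$ and a comparator $\vo\in\K$. Write $V=f(\vo)$, $\phi(z)=f(z\x)$ and $\h_z=\nabla f(z\x)$, and define
\[
\g=\int\h_z\,d\omega,\qquad m=\ip{\g}{\x},\qquad\sigma(z)=\ip{\h_z}{\vo}-(V-\phi(z))_+,\qquad J=\int\sigma\,d\omega.
\]
The standard analysis uses only $\sigma\ge0$. We spend one half of $J$ on improving the ratio and keep the other half for Lemma~\ref{lem:curv}.

\begin{lem}\label{lem:overlap}
We have $\sigma(z)\ge\ip{\h_z}{\vo\wedge z\x}\ge0$ and $m\le f(\x)$. Moreover,
\begin{equation}\label{eq:lin}
\ip{\g+\mu m\,\frac{\one}{\x}}{\vo-\x}\ge(\alpha_0+\epsilon-\delta)f(\vo)-(1+\epsilon+\delta)f(\x)+\frac J2.
\end{equation}
\end{lem}
\begin{proof}
Decompose $\vo=(\vo\wedge z\x)+((\vo\vee z\x)-z\x)$. By \eqref{eq:dr} and monotonicity,
\[
\ip{\h_z}{(\vo\vee z\x)-z\x}\ge f(\vo\vee z\x)-f(z\x)\ge(V-\phi(z))_+,
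\]
which proves the first claim.

Let $p=\phi'(1)\ge0$. By concavity, $\phi'(z)=\ip{\h_z}{\x}\ge p$ on $[0,1]$. The total mass of $\omega$ is $1-e^{\delta-1}+\epsilon\ge\alpha_0+\epsilon-\delta\ge1/2$, so $m=\int\phi'\,d\omega\ge p/2$. The second claim follows from
\[
f(\x)-m\ge\int_0^1(1-e^{z-1})\phi'(z)\,dz-\epsilon p\ge(e^{-1}-\epsilon)p\ge0.
\]

To prove \eqref{eq:lin}, we start from the identity
\begin{equation}\label{eq:id}
\ip{\g}{\vo-\x}=J+\int(\phi-V)_+\,d\omega+\int(V-\phi-\phi')\,d\omega.
\end{equation}
Since $e^{z-1}(\phi+\phi')$ is the derivative of $e^{z-1}\phi$, and $\phi(\delta)\ge0$, we have
\begin{equation}\label{eq:parts}
\int(V-\phi-\phi')\,d\omega\ge(\alpha_0+\epsilon-\delta)V-(1+\epsilon)f(\x)-\epsilon p.
\end{equation}
It remains to compensate for the term $-\epsilon p$. Put $S=1+\sum_io_i/x_i$. Then $\vo\wedge z\x\ge z\vo/S$, and the first claim gives
\[
\sigma(z)\ge\frac zS\ip{\h_z}{\vo}\ge\frac zS(V-\phi(z))_+.
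\]
Using $z/(2S)\le1$, and $ze^{z-1}\ge1/4$ on $[1/2,1]$, we obtain
\begin{equation}\label{eq:gain}
\frac J2+\int(\phi-V)_+\,d\omega\ge\frac1{2S}\int z|V-\phi|\,d\omega\ge\frac1{8S}\int_{1/2}^1|V-\phi(z)|\,dz\ge\frac p{128S}.
\end{equation}
For the last step, let $z_0$ minimize $|V-\phi|$ on $[1/2,1]$. Since $\phi'\ge p$, we have $|V-\phi(z)|\ge p|z-z_0|$ on this interval, and $\int_{1/2}^1|z-z_0|\,dz\ge1/16$.

Finally, $\mu(n+1)\le128n\epsilon^2=\delta$ and $p/2\le m\le f(\x)$. The bonus therefore satisfies
\begin{equation}\label{eq:bonus}
\mu m\ip{\one/\x}{\vo-\x}=\mu mS-\mu m(n+1)\ge32\epsilon^2pS-\delta f(\x).
\end{equation}
By the AM-GM inequality, $p/(128S)+32\epsilon^2pS\ge\epsilon p$. Combining \eqref{eq:id}--\eqref{eq:bonus} proves \eqref{eq:lin}.
\end{proof}

\subsection{From overlap to curvature}
The next lemma converts the remaining term $J/2$ into a positive quadratic term.

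\begin{lem}\label{lem:curv}
Let $\E_t$ denote expectation conditional on everything before $z_t$ is drawn. Under Assumptions~\ref{as:set}--\ref{as:grad}, we have $\|\vb_t\|\le2ZM$ and $\E_t\|\vb_t\|\le2f_t(\x_t)$. For every fixed $\vo\in\K$,
\[
\E_t\ip{\frac{\vb_t}{\x_t}}{\vo-\x_t}\ge(\alpha_0+\epsilon-\delta)f_t(\vo)-(1+\epsilon+\delta)f_t(\x_t)+\frac{\E_t\|\vb_t\|^2}{16ZM}.
\]
\end{lem}
\begin{proof}
We drop the index $t$ and write $\tilde\h=\tilde\nabla f(z\x)$. In both cases of Assumption~\ref{as:grad}, $\tilde\h\ge\ze$ and $\langle\tilde\h,z\x\rangle\le M$. In case (a), this is because \eqref{eq:dr} gives $\ip{\h_z}{z\x}\le f(z\x)-f(\ze)$. Hence $\va\ge\ze$ and $\|\va\|\le\ip{\va}{\one}\le ZM$. It follows that $0\le a_i-a_i^2/(4ZM)\le a_i$, and so
\[
\|\vb\|\le(1+\mu n)\|\va\|\le2\|\va\|.
\]
By the choice of the distribution of $z$, we have $\E\va=\x\odot\g$ and $\E\ip{\va}{\one}=m\le f(\x)$. This proves the two bounds on $\|\vb\|$.

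We next show that
\begin{equation}\label{eq:key}
\E\Big[\sum_{i=1}^n\tilde h_i^2\,zx_i\,o_i\ \Big|\ z\Big]\le2M\sigma(z).
\end{equation}
Suppose first that we are in case (b), or in case (a) with $\ip{\h_z}{\vo}\le2M$. Then $\tilde h_i\max\{zx_i,o_i\}\le2M$ for every $i$, so
\[
\tilde h_i^2\,zx_i\,o_i\le2M\,\tilde h_i\min\{zx_i,o_i\}.
\]
Summing and taking expectations bounds the left side of \eqref{eq:key} by $2M\ip{\h_z}{\vo\wedge z\x}$, which is at most $2M\sigma(z)$ by Lemma~\ref{lem:overlap}. In the remaining case, the gradient is exact and $\ip{\h_z}{\vo}>2M$. Since $\tilde h_izx_i\le M$, the left side of \eqref{eq:key} is at most $M\ip{\h_z}{\vo}$, while $\sigma(z)\ge\ip{\h_z}{\vo}-M\ge\ip{\h_z}{\vo}/2$. Thus \eqref{eq:key} holds in all cases.

Now $\sum_ia_i^2o_i/x_i=Z^2z\sum_i\tilde h_i^2\,zx_i\,o_i$. Integrating \eqref{eq:key} against $\omega(dz)/(zZ)$ gives $\E\sum_ia_i^2o_i/x_i\le2ZMJ$. Therefore
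\begin{align*}
\E\ip{\frac{\vb}{\x}}{\vo-\x}
&=\ip{\g+\mu m\,\frac{\one}{\x}}{\vo-\x}-\frac{\E\sum_ia_i^2o_i/x_i}{4ZM}+\frac{\E\|\va\|^2}{4ZM}\\
&\ge\ip{\g+\mu m\,\frac{\one}{\x}}{\vo-\x}-\frac J2+\frac{\E\|\vb\|^2}{16ZM},
\end{align*}
and \eqref{eq:lin} completes the proof.
\end{proof}

\subsection{Following a stale leader}
The next lemma is deterministic and serves all of our algorithms. Consider any points $\x_t\in\K_\delta$, vectors $\vb_t\in\R^n$, and numbers $w_t$ with $\|\vb_t\|\le w_t\le B$. Define $\vt_t,A_t,\lambda_t$ by \eqref{eq:state}, with $w_t=A_t=0$ for $t\le0$. For $t\ge0$, let $\y_t$ be the maximizer of $\ip{\vt_t}{\x}+\lambda_t\Psi(\x)$ over $\K_\delta$. For an integer $\tau\ge1$, we call the decisions \emph{$\tau$-fresh} if for each $t\ge1$ there is $s\in\{0,\dots,t-1\}$ with
\begin{equation}\label{eq:fresh}
d(\x_t,\y_s)\le\rho\qquad\text{and}\qquad A_{t-\tau}\le A_s+\rho\lambda_s.
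\end{equation}

\begin{lem}\label{lem:leader}
Suppose that the decisions are $\tau$-fresh, $\rho\le1/16$ and $\lambda_0\ge12\tau B$. Then for every $\vo\in\K_\delta$,
\[
\sum_{t=1}^T\ip{\frac{\vb_t}{\x_t}}{\vo-\x_t}\le\lambda_0n\Lambda+7\rho\sum_{t=1}^Tw_t+\frac{4\tau}{\lambda_0}\sum_{t=1}^Tw_t^2.
\]
\end{lem}
\begin{proof}
Put $D_t=4\rho+\frac3{\lambda_0}\sum_{l=t-\tau+1}^tw_l$, so that $D_t\le1/2$. We prove by induction on $t$ that
\begin{equation}\label{eq:stab}
d(\y_t,\y_{t-1})\le\frac{3w_t}{\lambda_t}\qquad\text{and}\qquad d(\x_t,\y_t)\le D_t.
\end{equation}
Take $s$ from \eqref{eq:fresh}. Since $\lambda_l$ is nondecreasing, $\sum_{s<l\le t-\tau}w_l/\lambda_l\le\rho$. The induction hypothesis and the triangle inequality give
\begin{equation}\label{eq:prev}
d(\x_t,\y_{t-1})\le\rho+\sum_{l=s+1}^{t-1}\frac{3w_l}{\lambda_l}\le D_t-\frac{3w_t}{\lambda_0}.
\end{equation}
In particular, $\y_{t-1}\le e^{1/2}\x_t$. Let $\vr=\y_t/\y_{t-1}-\one$. The optimality conditions for $\y_t$ and $\y_{t-1}$ imply
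\[
\ip{\vt_t+\lambda_t\one/\y_t}{\y_t-\y_{t-1}}\ge0\ge\ip{\vt_{t-1}+\lambda_{t-1}\one/\y_{t-1}}{\y_t-\y_{t-1}}.
\]
Subtracting the right side from the left and rearranging, we get
\[
\lambda_t\sum_{i=1}^n\frac{r_i^2}{1+r_i}\le\ip{\vb_t\odot\frac{\y_{t-1}}{\x_t}+\frac{\rho w_t}{n\Lambda}\one}{\vr}\le(e^{1/2}+\rho)w_t\|\vr\|\le2w_t\|\vr\|.
\]
The left side is at least $\lambda_t\|\vr\|^2/(1+\|\vr\|)$. With $\kappa=2w_t/\lambda_t\le1/6$, this yields $\|\vr\|\le\kappa/(1-\kappa)$. Since $|\log(1+r_i)|\le|r_i|/(1-\|\vr\|)$,
\[
d(\y_t,\y_{t-1})\le\frac{\|\vr\|}{1-\|\vr\|}\le\frac{\kappa}{1-2\kappa}\le\frac{3w_t}{\lambda_t}.
\]
Together with \eqref{eq:prev}, this proves \eqref{eq:stab}.

For $|\ell|\le1/2$ we have $|e^\ell-1|\le\frac43|\ell|$. Hence \eqref{eq:stab} gives $\|\y_t/\x_t-\one\|\le\frac43D_t$. Using $w_tw_l\le(w_t^2+w_l^2)/2$, we obtain
\begin{equation}\label{eq:stale}
\sum_{t=1}^T\ip{\frac{\vb_t}{\x_t}}{\y_t-\x_t}\le\frac43\sum_{t=1}^Tw_tD_t\le6\rho A_T+\frac{4\tau}{\lambda_0}\sum_{t=1}^Tw_t^2.
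\end{equation}
We finish with the be-the-leader argument \citep{kalai2005}. Let $\Phi_t=\ip{\vt_t}{\y_t}+\lambda_t\Psi(\y_t)$. Because $\Psi\le0$ and $\lambda_t\ge\lambda_{t-1}$, we have $\Phi_0\le0$ and $\Phi_t\le\Phi_{t-1}+\ip{\vb_t/\x_t}{\y_t}$. Also, $\Phi_T\ge\ip{\vt_T}{\vo}-\lambda_Tn\Lambda$. Thus
\[
\sum_{t=1}^T\ip{\frac{\vb_t}{\x_t}}{\vo-\y_t}\le\lambda_Tn\Lambda=\lambda_0n\Lambda+\rho A_T.
\]
Adding \eqref{eq:stale} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first check that Algorithm~\ref{alg:main} is $\tau$-fresh for $\tau=2k+1$. Suppose that $\x_t$ is the output of the call started at time $s$, where $s=0$ stands for line 2. Lemma~\ref{lem:oracle} gives $d(\x_t,\y_s)\le\rho$. If $A_{t-\tau}>A_s+\rho\lambda_s$, then $t-\tau>s$, and a newer call starts no later than iteration $t-\tau+k$. Its output is adopted by the end of iteration $t-\tau+2k=t-1$, which is a contradiction. Hence \eqref{eq:fresh} holds.

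Let $\x^*$ maximize $\sum_tf_t$ over $\K$. Write $\OPT=\sum_tf_t(\x^*)$ and $\ALG=\E\sum_tf_t(\x_t)$. The point $\vo=(1-\delta)\x^*+\delta\vc$ lies in $\K_\delta$ and satisfies $f_t(\vo)\ge(1-\delta)f_t(\x^*)$. Lemma~\ref{lem:leader} applies with $B=2ZM$. Taking expectations in it and using Lemma~\ref{lem:curv} gives
\[
(\alpha_0+\epsilon-\delta)(1-\delta)\OPT-(1+\epsilon+\delta)\ALG+\frac{\sum_t\E w_t^2}{16ZM}
\le\lambda_0n\Lambda+14\rho\,\ALG+\frac{4\tau}{\lambda_0}\sum_t\E w_t^2.
\]
Since $\lambda_0=64\tau ZM$, the two quadratic terms cancel. Since $14\rho=\delta$, we are left with
\begin{equation}\label{eq:final}
(\alpha_0+\epsilon-2\delta)\OPT-(1+\epsilon+2\delta)\ALG\le\lambda_0n\Lambda.
\end{equation}
Because $4\delta=\epsilon/8$ and $\alpha_n\le2/3$, the constants satisfy
\begin{equation}\label{eq:ratio}
\alpha_n(1+\epsilon+4\delta)=\alpha_0+\frac\epsilon8+\frac98\alpha_n\epsilon\le\alpha_0+\epsilon-4\delta.
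\end{equation}
Inequalities \eqref{eq:final} and \eqref{eq:ratio} imply
\[
\alpha_n\OPT-\ALG\le\lambda_0n\Lambda=64\tau Z\Lambda Mn.
\]
Part (i) is the case $\tau=1$. In part (ii), we apply this bound to the iterations after the warm-up, with $\tau=O(n\log n)$. The warm-up adds at most $M(n+k_\rho)$.

It remains to count the calls to $\OL$. If consecutive calls start at times $s<s'$, then $A_{s'}-A_s>\rho\lambda_s$, and so
\begin{equation}\label{eq:growth}
\lambda_{s'}>\Big(1+\frac{\rho^2}{n\Lambda}\Big)\lambda_s.
\end{equation}
On the other hand, $\lambda_T\le\lambda_0+BT\le(1+T)\lambda_0$. There are therefore $O(n\Lambda\rho^{-2}\log T)=O(n^3\log n\log T)$ calls. By Lemma~\ref{lem:oracle}, each takes $O(n\log n)$ linear optimization steps and $\poly(n)$ arithmetic operations. \qed

\section{Conclusion and future work}
For rewards in $[0,M]$, the minimax $(1-1/e)$-regret of OCSM is $\widetilde\Theta(M\min\{n,T\})$. It is attained in polynomial time with one gradient per iteration and a number of linear optimization steps logarithmic in $T$. The decentralized version is nearly optimal in both the dimension and the diameter, and the regret remains bounded under bandit feedback.

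Two gaps remain. Under a strict limit of one linear optimization step per iteration, our bounds leave the regret between $\Omega(n)$ and $\widetilde O(n^2)$. Under bandit feedback, we have not determined the dependence on $n$, or whether the factor $R/r$ is needed.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let
\[
\K=\{\x\in[0,1]^n:\ x_{2l-1}+x_{2l}\le1\text{ for }l=1,\dots,\lfloor n/2\rfloor\}.
\]
Draw independent uniform indices $i_l\in\{2l-1,2l\}$. For $t\le T_0=\min\{T,\lfloor n/2\rfloor\}$, set $f_t(\x)=Mx_{i_t}$, and let all later rewards be zero. The indicator vector of the chosen indices is feasible and earns $MT_0$. Since $\x_t$ is independent of $i_t$, the algorithm earns at most $MT_0/2$ in expectation. As $\alpha_0-1/2>1/8$, some fixed choice of the indices forces expected regret at least $MT_0/8$. \qed

\section{Proof of Theorem~\ref{thm:dec}}
\paragraph{Regret.}
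Set $\vb_t=\frac1N\sum_j\vb^j_t$ and $w_t=\frac1N\sum_j\|\vb^j_t\|$. The global quantities then obey \eqref{eq:state}, and
\[
\|\vb_t\|\le w_t\le2ZM,\qquad w_t^2\le\frac1N\sum_j\|\vb^j_t\|^2.
\]
We verify \eqref{eq:fresh}. Suppose that $\x_t$ comes from snapshot $s$, and that $A_{t_0}>A_s+\rho\lambda_s$ for $t_0=t-\tau$. Then $t_0>s$, and some node $j$ has $A^j_l>A^j_s+\rho\lambda_s$ for all $l\ge t_0$. This node has adopted snapshot $s$ by the end of iteration $t_0+2\Delta+k$, so an alarm labeled $s$ is raised by then. The root receives such an alarm by iteration $t_0+3\Delta+k$, and the next snapshot time is at most $t_0+4\Delta+k$. A new decision is thus adopted by the end of iteration $t_0+6\Delta+2k=t-1$, which is a contradiction.

All nodes play the same point, so we may average Lemma~\ref{lem:curv} over the nodes. With $f_t=\frac1N\sum_jf_{t,j}$, this gives $\E_tw_t\le2f_t(\x_t)$ and
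\[
\E_t\ip{\frac{\vb_t}{\x_t}}{\vo-\x_t}\ge(\alpha_0+\epsilon-\delta)f_t(\vo)-(1+\epsilon+\delta)f_t(\x_t)+\frac{\E_tw_t^2}{16ZM}.
\]
Combining these with Lemma~\ref{lem:leader} yields \eqref{eq:final}, exactly as before. By \eqref{eq:ratio}, the expected $\alpha_n$-regret of every node is at most $64\tau Z\Lambda Mn$. The warm-up adds at most $M(n+k+\Delta)$.

\paragraph{Communication.}
An alarm raised by node $j$ implies $A_{s'}-A_s\ge(A^j_{s'}-A^j_s)/N>\rho\lambda_s/N$. Thus \eqref{eq:growth} holds with $\rho^2/N$ in place of $\rho^2$, and there are $O(Nn^3\log n\log T)$ snapshots. For each of them, a tree edge carries at most four messages: an alarm, the snapshot time, a partial sum, and the new decision.

\paragraph{Lower bound.}
Take a path on $\Delta+1$ nodes, fix one endpoint, and let $L=\lceil\Delta/2\rceil$. At least half of the nodes are at distance at least $L$ from this endpoint. Use the set and the random indices of Appendix~\ref{app:lower}, and divide time into phases of length $L$. In phase $l\le\lfloor n/2\rfloor$, the distant nodes receive the reward $Mx_{i_l}$. All other rewards are zero. No information about $i_l$ reaches the endpoint before its last play in phase $l$. Averaged over the indices, its regret is therefore at least $\frac M{16}\min\{T,L\lfloor n/2\rfloor\}$. \qed

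\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}
We use the updates of Algorithm~\ref{alg:main} with $k=k_\rho$ and $\tau=2k+1$, but omit the correction term:
\[
\vb_t=\va_t+\mu\ip{\va_t}{\one}\one,\qquad w_t=\|\vb_t\|\le2\|\va_t\|.
\]
Here $\E_t$ conditions on the first $t-1$ iterations. In each case below, $\E_t\va_t=\x_t\odot\int\nabla\bar f_t(z\x_t)\,d\omega$ for a nonnegative monotone DR-submodular function $\bar f_t$. The proof of freshness is unchanged. Suppose that $w_t\le B$, $\rho\le1/16$ and $\lambda_0\ge12\tau B$. Lemma~\ref{lem:overlap} with $J\ge0$ and Lemma~\ref{lem:leader} give, for $\vo=(1-\delta)\x^*+\delta\vc$,
\begin{equation}\label{eq:generic}
(\alpha_0+\epsilon-\delta)\sum_t\bar f_t(\vo)-(1+\epsilon+\delta)\,\E\sum_t\bar f_t(\x_t)\le\lambda_0n\Lambda+7\rho\sum_t\E w_t+\frac{4\tau}{\lambda_0}\sum_t\E w_t^2.
\end{equation}
In all cases, a single iteration contributes at most $B$ to the regret. The cost $O(\tau B)$ of the warm-up is therefore dominated by $\lambda_0n\Lambda$.

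\paragraph{The bandit estimator.}
Let $\W$ be uniform in the given ball, and let $\vv$ be uniform on the unit sphere. Define
\[
\bar f_t(\y)=\E_{\W}f_t((1-\delta)\y+\delta\W).
\]
This function is nonnegative, monotone and DR-submodular on $\X$, and $\bar f_t\ge(1-\delta)f_t$. By the divergence theorem, as in \citet{flaxman2005},
\[
\nabla\bar f_t(\y)=\frac{(1-\delta)n}{\delta r}\,\E_{\vv}\big[f_t\big((1-\delta)\y+\delta(\vc_0+r\vv)\big)\vv\big].
\]
With probability $1-\delta$, we play $(1-\delta)\x_t+\delta\W$ and set $\va_t=\ze$. With probability $\delta$, we draw $z$ from $\omega(dz)/(zZ)$, play $(1-\delta)z\x_t+\delta(\vc_0+r\vv)$, and set
\[
\va_t=\frac{(1-\delta)Zn}{\delta^2r}\,Y_t\,z\,\x_t\odot\vv.
\]
Both points lie in $\K$, and $\va_t$ has the required mean. Let $P=2ZnR/(\delta^2r)$. In the second branch $w_t\le P|Y_t|$, so we may take $B=PM$. If $\ALG$ denotes the expected total reward of the points played, then
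\begin{equation}\label{eq:convert}
\ALG\ge(1-\delta)\,\E\sum_t\bar f_t(\x_t),\qquad\sum_t\bar f_t(\vo)\ge(1-\delta)^2\OPT.
\end{equation}

\paragraph{Part (i).}
Couple $\W$ and $\vv$ by writing $\W=\vc_0+\xi r\vv$ with $\xi\in[0,1]$. The ball lies in $\R^n_+$, so $\vc_0\pm r\vv\ge\ze$. Thus both $\vc_0$ and $\vc_0+r\vv$ dominate $\frac12(\vc_0+r\vv)$, and so does their convex combination $\W$. Hence
\[
(1-\delta)\x_t+\delta\W\ge\tfrac12\big[(1-\delta)z\x_t+\delta(\vc_0+r\vv)\big].
\]
By monotonicity and $f_t(\y/2)\ge f_t(\y)/2$, the mean of $Y_t$ in the second branch is at most $2\bar f_t(\x_t)$. Since $Y_t\ge0$, it follows that
\[
\E_tw_t\le2\delta P\bar f_t(\x_t),\qquad\E_tw_t^2\le2\delta P^2M\bar f_t(\x_t).
\]
Choose $\rho=1/(14P)$ and $\lambda_0=12\tau P^2M$. Each of the last two terms of \eqref{eq:generic} is then at most $\delta\,\E\sum_t\bar f_t(\x_t)$. We move them to the left side, multiply by $1-\delta$, and use \eqref{eq:convert} to obtain
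\[
(\alpha_0+\epsilon-4\delta)\OPT-(1+\epsilon+3\delta)\ALG\le\lambda_0n\Lambda.
\]
By \eqref{eq:ratio}, the expected $\alpha_n$-regret is $O(\tau P^2Mn\Lambda)$. This proves (i), because $\tau=\widetilde O(n)$ and $P=\widetilde O(n^3R/r)$.

\paragraph{Part (ii).}
For bandit feedback, we keep the estimator above, with $B=PM$. For stochastic gradients, we play $\x_t$ and take $\va_t$ from \eqref{eq:est}, with $\bar f_t=f_t$ and $B=2ZGR$. In both cases \eqref{eq:convert} holds. Choose $\rho=1/(16\sqrt T)$ and $\lambda_0=12\tau B+B\sqrt T$, so that $\tau=O(n\log(nT))$. The right side of \eqref{eq:generic} is at most
\[
12\tau Bn\Lambda+(n\Lambda+1+4\tau)B\sqrt T.
\]
By \eqref{eq:convert} and \eqref{eq:ratio}, this also bounds the expected $\alpha_n$-regret after the warm-up. For $T\ge n^2$, it is $\widetilde O(nB\sqrt T\log T)$. For $T<n^2$, the trivial bound $BT\le nB\sqrt T$ suffices.

\paragraph{Lower bound.}
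Let $\K=\{\x\in\R^2_+:x_1+x_2\le1\}$ and $\kappa=1/(16\sqrt T)$. Instance $i\in\{1,2\}$ has $f_t(\x)=\kappa x_i$ for all $t$, and instance $0$ has $f_t=0$. Each observed value, or each coordinate of an observed gradient, is an independent $\pm1$ variable with the required mean. The Kullback-Leibler divergence of such a variable from a fair sign is at most the square of its mean. By the chain rule, the law of the history under instance $i$ has divergence at most $T\kappa^2$ from its law under instance $0$. Let $\E^{(i)}$ denote expectation under instance $i$. Pinsker's inequality gives $\E^{(i)}x_{t,i}\le\E^{(0)}x_{t,i}+1/16$ for the point played in iteration $t$. Averaged over $i\in\{1,2\}$, the regret is at least
\[
\kappa T\Big(\alpha_0-\frac12-\frac1{16}\Big)\ge\frac{\sqrt T}{256}.
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}
Rescale the coordinates so that $u_i=1$ for all $i$. This preserves both the distance $d$ and access by linear optimization. Then $\K_\delta\subseteq[\gamma,1]^n$ with $\gamma=\delta/n$, and one linear optimization step over $\K$ gives one over $\K_\delta$. Let $H(\x)=\ip{\vt/\lambda}{\x}+\Psi(\x)$.

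We first show that it suffices to maximize $H$ within $\rho^2/3$. For $\x\in\K_\delta$, put $\ell_i=\log(x_i/y_i)$. By the optimality of $\y$,
\[
H(\y)-H(\x)=\ip{\nabla H(\y)}{\y-\x}+\sum_i(e^{\ell_i}-1-\ell_i)\ge\sum_i(e^{\ell_i}-1-\ell_i).
\]
The function $e^\ell-1-\ell$ is at least $\ell^2/3$ for $\ell\ge-1$, and it exceeds $1/3$ for $\ell\le-1$. Hence $H(\y)-H(\x)\le\rho^2/3$ implies $d(\x,\y)\le\rho$.

For a concave function with $L$-Lipschitz gradient on a compact convex set of diameter $D$, the error after $l$ Frank-Wolfe iterations is at most $2LD^2/(l+2)$ \citep{jaggi2013}. On any compact convex subset of $[\gamma,1]^n$, we have $L\le\gamma^{-2}$ and $D^2\le n$. Thus $O(n^5/\rho^2)$ iterations give error at most $\rho^2/6$. This proves the last sentence of the lemma.

To reduce the number of linear optimization steps, we use the cutting-plane method of \citet{vaidya1996}; see also \citet[Chapter~2]{bubeck2015}. This deterministic method is given $\xi\in(0,1/2)$ and an oracle for values and subgradients of a convex function $Q$ on a box in $\R^n$. It makes $O(n\log(n/\xi))$ queries and $\poly(n,\log(1/\xi))$ arithmetic operations. For any valid oracle answers, its best query point $\hat\vq$ satisfies $Q(\hat\vq)-\min Q\le\xi(\max Q-\min Q)$.

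For a compact convex set $\C\subseteq\K_\delta$ and $\vq\in[1,1/\gamma]^n$, define
\[
Q_{\C}(\vq)=\max_{\x\in\C}\ip{\vt/\lambda+\vq}{\x}-\sum_i\log q_i-n.
\]
For $x\in[\gamma,1]$ we have $\log x=\min_{q\in[1,1/\gamma]}(qx-\log q-1)$. The minimax theorem therefore gives $\min Q_{\C}=\max_{\C}H$. If $\vv$ attains the maximum in the definition of $Q_{\C}(\vq)$, then $\vv-\one/\vq\in[-1,1]^n$ is a subgradient at $\vq$. In particular, $\max Q_{\C}-\min Q_{\C}\le n/\gamma$.

Run Vaidya's method on $Q_{\K_\delta}$ with $\xi=\gamma\rho^2/(6n)$. This takes $O(n\log(n/\rho))$ linear optimization steps. We recover a primal solution in the manner of \citet{gls1988}. Let $\C$ be the convex hull of the maximizers returned during the run. Every answer given for $Q_{\K_\delta}$ is also a valid answer for $Q_{\C}$, so the guarantee of the method applies to $Q_{\C}$ as well. Consequently,
\[
\max_{\C}H=\min Q_{\C}\ge Q_{\C}(\hat\vq)-\frac{\rho^2}6=Q_{\K_\delta}(\hat\vq)-\frac{\rho^2}6\ge\max_{\K_\delta}H-\frac{\rho^2}6.
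\]
Finally, we maximize $H$ over $\C$ within $\rho^2/6$ by the Frank-Wolfe algorithm. Since $\C$ is given by an explicit list of points, this takes $\poly(n/\rho)$ arithmetic operations and no further access to $\K$. \qed

\end{document}
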